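# When Periodic Editions Are the Best Way to Sell Fresh Data Anonymously

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source sells data updates to a population of anonymous destinations. Each destination incurs a bounded *age of information* (AoI) cost, scaled by a privately known sensitivity. The source pays a convex cost to generate updates, delivers them at no cost, and commits to time-dependent prices, which may be random. We solve its long-run average profit maximization problem exactly under two conditions: the sensitivities have decreasing marginal revenue, and each destination's demand becomes weakly more elastic as the price rises. It is then optimal to sell *editions*, that is, to release updates only at equally spaced times and to charge one price for all of them. Examples show that neither condition can be dropped. Under the same conditions and with free generation, time-dependent pricing earns at most $2\ln 2\approx1.386$ times as much as the best constant price, and this factor is attained. With free generation and deterministic prices, a factor below $6.5$ holds for every bounded AoI cost and every regular sensitivity distribution with finite mean.

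## I. Introduction

### A. Motivation

Maps, directories and market reports are often sold in periodic editions, even when the seller could refresh them continuously. A seller that cannot track its customers has no way to offer volume discounts or personal contracts. It can only decide when an update is available and what it costs at that moment.

Zhang, Arafa, Huang and Poor [1] introduced this *time-dependent pricing* problem. For one destination with a known convex AoI cost, they showed that the source sells a single update over a finite horizon. They left multiple destinations and incomplete information open. Their later paper [2] also notes that general AoI costs make the problem nonconvex.

With a population of buyers, many more schemes become plausible. The source could place expensive updates between cheap ones, space its releases unevenly to discourage skipping, or make the next release unpredictable.

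**Question 1.** *What is the optimal time-dependent pricing scheme for many destinations whose age sensitivities are private?*

### B. Solution Approach and Contributions

The problem is to price a continuum of substitute goods. Each destination solves its own dynamic program, and the schedules of different destinations need not be nested.

We avoid solving these programs. Because prices are anonymous, any destination can imitate the most sensitive one and keep only every $n$th purchase. We weight these deviations so that all prices cancel. What remains is a revenue bound that is additive over the interarrival times of one schedule. A minimax argument then supplies weights for which the bound is tight.

This also gives a population counterpart to the question in [1] about the value of exploiting time.

**Question 2.** *How much can the source gain over a constant price per update?*

All results concern bounded AoI costs and long-run average profit.

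- *Optimality of Editions.* Under decreasing marginal revenue and increasing demand elasticity (Assumptions 1 and 2), editions are optimal among all deterministic and random time-dependent schemes. This holds for every convex generation cost (Theorem 1).
- *Value of Time Variation.* Under the same assumptions and with free generation, the largest possible gain over a constant price is exactly $2\ln2$ (Theorem 2).
- *Robustness.* With free generation, no deterministic scheme gains more than $3+5\ln2$ over a constant price. This holds for any bounded AoI cost and any regular distribution with finite mean (Theorem 3).
- *Role of the Assumptions.* Without Assumption 1, two price levels can be strictly better than editions. Without Assumption 2, uneven spacing can be strictly better (Proposition 1).

Section II discusses earlier work, and Section III gives the model. Sections IV and V analyze editions and general schemes. Section VI proves the remaining results, Section VII gives a numerical example, and Section VIII concludes.

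## II. Related Work

AoI became a standard measure of freshness following [3]. The closest works to ours are [1] and [2], which assume one destination and complete information. We use their cumulative and differential AoI costs. Our results concern a different regime and do not subsume their finite-horizon or discounted results.

Release timing is a classical topic for durable goods [4], [5]. Lobel *et al.* [6] study product launches for forward-looking consumers who discount the future. With a common valuation and commitment, their optimal policy generally alternates minor and major launches. They examine multiple customer classes numerically. In the work on intertemporal price discrimination in [7]–[9], each customer buys at most once.

We use Myerson's payment identity [10] and Sion's minimax theorem [11]. Decreasing marginal revenue appears in [12]–[14]. In particular, Devanur, Haghpanah and Psomas [14] use the fact that, under this condition, revenue improves when utilities are lowered while the highest type's utility is held fixed. That idea motivates our focus on the most sensitive destination. To our knowledge, the skipping bound in Lemma 4 and the resulting theorems are new.

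## III. System Model

### A. System Overview

*1) Destinations.* A unit mass of destinations is present during $[0,T]$, each with age zero at time $0$. A purchased update is fresh and arrives instantly. A destination of *type* $\theta\ge0$ incurs cost at rate $\theta f(\Delta)$ when its age is $\Delta$. The function $f\geq0$ is nondecreasing, right-continuous and bounded, with limit $\bar f$.

Types are private, and their distribution is known. Write
$$q(\theta)=\Pr(\text{type}\ge\theta),\qquad R(\theta)=\theta q(\theta),$$
with the convention $q(p/0)=0$.

*2) Value of Updates.* Define
$$F(x)=\int_0^xf,\qquad W(x)=\bar fx-F(x),\qquad v(x)=\frac{W(x)}x,\qquad G(x)=xf(x)-F(x).$$
Then $W$ is concave and nondecreasing, $G$ is nonnegative and nondecreasing, and
$$v(x)=\int_x^\infty G(y)\,\frac{dy}{y^2}.\tag{1}$$

A schedule $S_1<\dots<S_K$ has interarrival times $x_k=S_k-S_{k-1}$, where $S_0=0$ and $S_{K+1}=T$. Minimizing AoI cost plus payment is equivalent to maximizing $\theta\sum_{k=1}^{K+1}W(x_k)$ minus payment. We call $\sum_kW(x_k)$ the *value* of the schedule.

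As in [1], an update between intervals of lengths $a$ and $b$ has marginal value $DF(a,b)=F(a+b)-F(a)-F(b)$. Since $f$ is nondecreasing, $DF$ is nondecreasing in both arguments and
$$G(\min\{a,b\})\le DF(a,b)\le G(a+b).\tag{2}$$

*3) Source.* A *time-dependent scheme* is a finite set $A\subset(0,T)$ of release times, with a price $p(t)\geq0$ for each $t\in A$. An update can be bought only at its release time, and any number of destinations may buy it. The source's cost is $T\,C(|A|/T)$, where $C:[0,\infty)\to[0,\infty)$ is convex and $C(0)=0$.

### B. Stackelberg Game

In Stage I, the source commits to a scheme, or to a probability law over schemes. In Stage II, destinations observe releases and prices as they occur and choose their purchases optimally. We allow any law under which best responses exist, including every law with finite support.

Let $V(\theta)$ and $P(\theta)$ be the expected value and payment of type $\theta$, and let $u(\theta)=\theta V(\theta)-P(\theta)$. As a supremum of affine functions, $u$ is convex. Moreover, $u(0)=0$, and $V(\theta)\in[0,\bar fT]$ is a subgradient of $u$ at $\theta$.

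Let $\Pi_t(T)$ be the supremum of expected profit over all laws and best responses. The optimal long-run profit is
$$\Pi_t=\limsup_{T\to\infty}\Pi_t(T)/T.$$

**Assumption 1** (Decreasing marginal revenue). *The support of the types has a largest element $\bar\theta\in(0,\infty)$, and $R$ is concave on $[0,\bar\theta]$.*

This covers uniform distributions, all nondecreasing densities on an interval, and identical destinations.

**Assumption 2** (Increasing elasticity). *The function $s\mapsto\ln G(e^s)$ is concave, where $\ln0=-\infty$.*

At a constant price $p$, a destination buys at the rate $1/y$ determined by $\theta G(y)=p$. Assumption 2 thus says that its demand becomes weakly more elastic as the price rises, which is Marshall's second law of demand.

Integration preserves log-concavity [15]. So the assumption holds if $f$ is absolutely continuous and $f'(e^s)$ is log-concave. Examples are $1-e^{-t^k}$, $\min\{t,a\}^k$ and $t^k/(1+t^k)$ for every $k>0$. It also holds for the deadline cost $\mathbf 1\{t\ge a\}$.

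## IV. Edition Pricing Scheme

The *edition scheme* $(x,p)$ releases updates at times $x,2x,\dots$ and charges $p>0$ for each.

### A. Destinations' Update Policy in Stage II

Let $\lambda(dy)=dy/y^2$, a probability measure on $[1,\infty)$. Define
$$z_n(x)=nF((n+1)x)-(n+1)F(nx)=n(n+1)\int_n^{n+1}G(xy)\,d\lambda(y).$$
Thus $z_1(x)=DF(x,x)$ and $G(nx)\le z_n(x)\le G((n+1)x)$. Put
$$J(x,p)=\frac px\sum_{n\ge1}\frac{q(p/z_n(x))}{n(n+1)}.\tag{3}$$

**Lemma 1.** *The long-run revenue of $(x,p)$ is at most $J(x,p)$. For $p'<p$, that of $(x,p')$ is at least $(p'/p)J(x,p)$.*

*Proof.* Buying every $n$th edition gives the utility rate $U_n=\theta v(nx)-p/(nx)$, and
$$U_n-U_{n+1}=\frac{\theta z_n-p}{xn(n+1)}.$$
Since $z_n$ is nondecreasing and $U_n\to0$,
$$\sup_nU_n=\bar u(\theta):=\sum_n\frac{(\theta z_n-p)_+}{xn(n+1)}.$$
In any schedule, each interval except the last has some length $nx$ and contributes $\theta W(nx)-p\le nx\,\bar u(\theta)$. The last contributes at most $\theta W(T)=o(T)$. Hence $u/T\to\bar u$.

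By convexity, the limit points of $V(\theta)/T$ lie between the one-sided derivatives of $\bar u$. So those of $P(\theta)/T$ lie between the sums of $p/(xn(n+1))$ over $\{n:\theta z_n>p\}$ and over $\{n:\theta z_n\ge p\}$. Both claims follow by averaging over types and applying Fatou's lemma, since $0\le P(\theta)/T\le p/x$. ∎

In the long run, a destination therefore buys every $n$th edition, where $n$ is the first index with $\theta z_n\ge p$. The optimal edition profit is
$$\Pi_e=\sup_{x,p>0}\ \big[J(x,p)-C(1/x)\big]\ \ge0.\tag{4}$$

### B. Source's Edition Price in Stage I

We next describe the best price in dual form. Under Assumption 1, define
$$\alpha(b)=\max_{0\le\theta\le\bar\theta}\,[R(\theta)-b\theta].$$
This function is convex, nonincreasing, nonnegative and $\bar\theta$-Lipschitz, and $\alpha(1)=0$.

**Lemma 2.** *Suppose Assumption 1 holds. Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing, right-continuous and $\lambda$-integrable. There is $p\in(0,\bar\theta g(1)]$ with the following property. For every $\varepsilon>0$, some nondecreasing function $\beta\le1$ satisfies $\int\beta\,d\lambda=0$ and*
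$$\int\alpha(\beta)\,g\,d\lambda\le\int p\,q(p/g)\,d\lambda+\varepsilon .$$

*Proof.* The function $H(p)=\int gR(p/g)\,d\lambda=\int p\,q(p/g)\,d\lambda$ is continuous and concave on $[0,\bar\theta g(1)]$. It has a maximizer $p>0$.

The one-sided derivatives of $H$ are the integrals of $R'_\pm(p/g(y))$. These two functions of $y$ are nondecreasing and at most $1$. If $\beta(y)$ is a supergradient of $R$ at $p/g(y)$, then
$$\alpha(\beta)g=gR(p/g)-p\beta .$$

If $p$ is interior, a convex combination of the two functions has mean zero. It gives the claim with equality and $\varepsilon=0$.

If $p=\bar\theta g(1)$, then $\beta^0=R'_-(p/g)$ has some mean $a\ge0$, and $\int\alpha(\beta^0)g\,d\lambda=H(p)-pa$. Subtract $a/\delta$ from $\beta^0$ on the initial interval of $\lambda$-measure $\delta$. The result is nondecreasing and has mean zero. By the Lipschitz bound, the integral grows by at most $\bar\theta ag(1)+o(1)=pa+o(1)$ as $\delta\to0$. ∎

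Let $\mathcal B$ be the set of sequences with
$$-1\le\beta_1\le\beta_2\le\dots\le1,\qquad \sum_{n\geq1}\frac{\beta_n}{n(n+1)}=0.$$
It is convex, and it is compact in the product topology. Define
$$\Phi(x,\beta)=\sum_{n\ge1}\alpha(\beta_n)\,[v(nx)-v((n+1)x)],\qquad \varphi(x)=\min_{\beta\in\mathcal B}\Phi(x,\beta).$$
The choice $\beta=(-1,1,1,\dots)$ gives
$$0\le\varphi(x)\le2\bar\theta\,[v(x)-v(2x)]=\bar\theta z_1(x)/x.\tag{5}$$

Take any function $\beta$ as in Lemma 2. Its $\lambda$-averages over the intervals $[n,n+1)$ form an element of $\mathcal B$. Indeed, $\beta_1\geq-1$ follows from the other constraints. Jensen's inequality then gives
$$x\varphi(x)\le\int\alpha(\beta(y))\,z_{\lfloor y\rfloor}(x)\,d\lambda(y).\tag{6}$$
If $z_1(x)>0$, Lemma 2 with $g(y)=z_{\lfloor y\rfloor}(x)$ yields
$$\varphi(x)\le J(x,p)\quad\text{for some }0<p\le\bar\theta z_1(x).\tag{7}$$
If $z_1(x)=0$, then $\varphi(x)=0$ by (5).

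## V. Time-Dependent Pricing Scheme

### A. Destinations' Update Policy in Stage II

Fix an arbitrary, possibly random, scheme. The first lemma is a form of Myerson's identity [10].

**Lemma 3.** *Let $\bar\theta\le\infty$ be an upper bound on the types. Define a measure $\mu$ by $\mu([0,\theta])=V(\theta+)$ for $\theta<\bar\theta$. If $\bar\theta<\infty$, let $\mu$ be supported on $[0,\bar\theta]$ with total mass $V(\bar\theta)$. Then*
$$u(\theta)=\int(\theta-s)_+\,d\mu(s)\quad(\theta\leq\bar\theta),\qquad \text{revenue}\le\int R\,d\mu .$$
*Equality holds if the types have no atom below $\bar\theta$. If $\bar\theta<\infty$, then $P(\bar\theta)=\int s\,d\mu(s)$.*

*Proof.* We have $u(\theta)=\int_0^\theta V$, which gives the first formula. Hence $P(\theta)=\theta V(\theta)-u(\theta)\le\int_{[0,\theta]}s\,d\mu(s)$. Equality holds at $\bar\theta$ and at all but countably many other points. Now average over types. ∎

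The next lemma removes the prices from the problem.

**Lemma 4** (Skipping bound). *Suppose Assumption 1 holds. Let $x_1,\dots,x_{K+1}$ be the possibly random interarrival times of type $\bar\theta$. For every $\beta\in\mathcal B$,*
$$\text{revenue}\le\mathbb E\sum_{k=1}^{K+1}x_k\,\Phi(x_k,\beta).$$

*Proof.* For $n\ge2$, put
$$a_n=\beta_n-\beta_{n-1},\qquad w_n=\alpha(\beta_{n-1})-\alpha(\beta_n).$$
Both sequences are nonnegative and summable. Summation by parts gives
$$\beta_1+\sum_{n\ge2}\frac{a_n}n=0,\qquad \Phi(x,\beta)=\alpha(\beta_1)v(x)-\sum_{n\ge2}w_nv(nx).\tag{8}$$

Omit the indices with $a_n=0$, for which $w_n=0$ too. For the others, set $s_n=w_n/a_n\in[0,\bar\theta]$. Convexity of $\alpha$ makes $s_n$ nonincreasing. Therefore, for $\theta\in[0,\bar\theta]$,
$$R(\theta)\le\inf_N\,[\alpha(\beta_N)+\beta_N\theta]=\alpha(\beta_1)+\beta_1\theta-\sum_na_n(s_n-\theta)_+ .$$
Integrating against $\mu$ and using Lemma 3,
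$$\text{revenue}\le\alpha(\beta_1)V(\bar\theta)+\beta_1P(\bar\theta)-\sum_na_nu(s_n).\tag{9}$$

Consider the following strategy for type $s_n$. It draws a uniform residue $j$ modulo $n$ and simulates type $\bar\theta$. It then makes only those purchases whose index is congruent to $j$. This needs no knowledge of future prices, and its expected payment is $P(\bar\theta)/n$.

Set $x_k=0$ for $k\notin\{1,\dots,K+1\}$. The intervals of the new schedule are sums over disjoint blocks of $n$ consecutive indices. For each block, concavity gives
$$W\Big(\sum_kx_k\Big)\ge\frac1n\sum_kW(nx_k).$$
The new schedule thus has value at least $\sum_kx_kv(nx_k)$, and
$$u(s_n)\ge s_n\,\mathbb E\sum_kx_kv(nx_k)-\frac{P(\bar\theta)}n.\tag{10}$$

Substitute (10) and $V(\bar\theta)=\mathbb E\sum_kx_kv(x_k)$ into (9). By (8), the payments cancel and the remaining terms are $\mathbb E\sum_kx_k\Phi(x_k,\beta)$. ∎

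### B. Source's Time-Dependent Pricing Design in Stage I

The best $\beta$ for an edition scheme depends on its period. Lemma 4, however, requires a single $\beta$ for all interarrival times. Assumption 2 closes this gap.

**Lemma 5.** *Under Assumptions 1 and 2, the function $x\mapsto\Phi(x,\beta)-c/x$ is continuous and quasi-concave on $(0,\infty)$ for all $\beta\in\mathcal B$ and $c\ge0$.*

*Proof.* Use (1), (8) and the bound $G(nx)/n\le\bar fx$. They show that the function is locally absolutely continuous, with derivative
$$\frac1{x^2}\Big[c-\alpha(\beta_1)G(x)+\sum_{n\ge2}\frac{w_n}nG(nx)\Big]$$
almost everywhere. The bracket is nonnegative on the initial interval, possibly empty, where $G=0$.

Beyond that interval, divide the bracket by $G(x)$. The term $c/G(x)$ is nonincreasing. So is each ratio $G(nx)/G(x)$, by Assumption 2. Once the derivative is negative, it therefore stays negative. ∎

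**Theorem 1** (Optimality of Editions). *Under Assumptions 1 and 2, there is a constant $\bar c$ such that*
$$\Pi_t(T)\le T\,\Pi_e+\bar c\qquad\text{for every }T>0.$$
*Consequently $\Pi_t=\Pi_e$. If $\Pi_e>0$, the supremum in (4) is attained at a period $x^*\in(0,\infty)$ and a price $p^*\le\bar\theta\,DF(x^*,x^*)$.*

*Proof.* We first linearize the cost. If $C\equiv0$, put $\bar c=0$. Otherwise choose $\bar r>0$ with $C(\bar r)\ge\bar\theta\bar f$, and put $\bar c=C'_+(\bar r)$. The conjugate
$$C^*(c)=\sup_{r\ge0}\,[cr-C(r)]$$
is finite, convex and continuous on $[0,\bar c]$. Let
$$\hat C(r)=\max_{0\le c\le\bar c}\,[cr-C^*(c)].$$
For every $r$, either $\hat C(r)=C(r)$ or $\hat C(r)\ge\bar\theta\bar f$. Also $J(x,p)\le\bar\theta v(x)\le\bar\theta\bar f$. Together with (7), these facts give
$$\Lambda:=\sup_{x>0}\,[\varphi(x)-\hat C(1/x)]\le\Pi_e .$$

Now define
$$L(x;\beta,c)=\Phi(x,\beta)-c/x+C^*(c).$$
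This function is continuous and convex in $(\beta,c)$ on the compact convex set $\mathcal B\times[0,\bar c]$. By Lemma 5, it is continuous and quasi-concave in $x$ on the convex set $(0,\infty)$. Under these hypotheses, Sion's theorem [11] states that
$$\min_{\beta,c}\sup_xL=\sup_x\min_{\beta,c}L .$$
The right side is $\Lambda$. Hence one pair $(\beta,c)$ satisfies $L(x;\beta,c)\le\Lambda$ for all $x$.

Take any scheme. Type $\bar\theta$ buys $K\le|A|$ updates, so the source's cost is at least $cK-TC^*(c)$. Since $\sum_kx_k=T$, Lemma 4 gives
$$\text{profit}\le\mathbb E\sum_{k=1}^{K+1}x_kL(x_k;\beta,c)+c\le T\Lambda+\bar c .$$
Lemma 1 gives $\Pi_t\geq\Pi_e$, and so $\Pi_t=\Pi_e=\Lambda$.

Finally, $\varphi$ is upper semicontinuous. By (5), it tends to zero as $x\to0$ and as $x\to\infty$. So if $\Lambda>0$, it is attained at some $x^*$, where necessarily $\hat C(1/x^*)=C(1/x^*)$ and $z_1(x^*)>0$. The price from (7) completes the proof. ∎

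If ties are broken against the source, Lemma 1 shows that prices just below $p^*$ approach the optimal profit. The period $x^*$ is positive even when generating updates is free.

For identical destinations and a linear cost, Assumption 2 is unnecessary. This solves the long-run counterpart of the general-cost problem mentioned in [2].

**Corollary 1.** *Suppose all destinations have type $\bar\theta>0$ and $C(r)=cr$. For every bounded AoI cost,*
$$\Pi_t=\sup_{x>0}\frac{\bar\theta\,DF(x,x)-c}{x}.$$

*Proof.* For $\beta=(-1,1,1,\dots)$ we have $x\Phi(x,\beta)=\bar\theta DF(x,x)$, so Lemma 4 gives the upper bound. Lemma 1 with $p=\bar\theta z_1(x)$ gives the lower bound. ∎

## VI. Properties

Throughout this section, $C\equiv0$ and $\kappa=2\ln2$.

Suppose updates are on sale at all times at one price. The argument of Lemma 1, with an arbitrary spacing $y$ in place of $nx$, gives the best long-run revenue as
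$$\Pi_c=\sup_{p>0}\int_0^\infty p\,q\big(p/G(y)\big)\,\frac{dy}{y^2}.$$
Since $z_n(x)\ge G(nx)$, we have $J(x,p)\ge\int_0^\infty p\,q(p/G(y))\,(y+x)^{-2}dy$. Letting $x\to0$ shows that $\Pi_c\le\Pi_e$, with neither assumption needed.

### A. The Value of Time Variation

**Theorem 2.** *Under Assumptions 1 and 2, with $C\equiv0$,*
$$\Pi_c\le\Pi_t\le2\ln2\cdot\Pi_c .$$
*The factor $2\ln2$ is attained.*

The proof rests on the following comparison. Write $z_n=z_n(1)$ and $m(a,b)=\int_a^bG(y)\,y^{-2}dy$.

**Lemma 6.** *Suppose Assumption 2 holds and $z_1>0$. Choose $\xi\in(1,2)$ with $m(1,\xi)=m(\xi,2)$. Then, for all $\nu\ge1$,*
$$D(\nu):=\int_1^\nu\Big[\frac\kappa\xi\,G(\xi y)-z_{\lfloor y\rfloor}\Big]d\lambda(y)\ge0 .$$

*Proof.* Put $M=m(1,\xi)$, so that $z_1=4M$. Monotonicity of $G$ gives
$$G(\xi)(1/\xi-1/2)\le M\le G(\xi)(1-1/\xi).$$
Hence $G(\xi)>0$ and $\xi\ge4/3$.

*Step 1: $z_1\le\kappa G(\xi)/\xi$.* Let $\rho(y)=G(y)/y$ and $\eta=M/\rho(\xi)$. By Assumption 2, $\rho(\xi e^s)\le\rho(\xi)e^{\gamma s}$ for some real $\gamma$ and all $s$. Thus
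$$\eta\le\int_0^{\ln\xi}e^{-\gamma s}ds,\qquad\eta\le\int_0^{\ln(2/\xi)}e^{\gamma s}ds .$$
These inequalities force $|\gamma|\eta<1$. Inverting and adding them gives
$$\ln2\ge\int_0^\eta\Big(\frac1{1-\gamma r}+\frac1{1+\gamma r}\Big)dr\ge2\eta .$$
So $z_1=4\eta\rho(\xi)\le\kappa\rho(\xi)$.

*Step 2: $z_n\le G(n\xi)$ for $n\ge2$.* This is immediate if $n\xi\ge n+1$. Since $\xi\geq4/3$, the only other case is $n=2$ and $\xi<3/2$. Call it the *exceptional case*.

In that case, $G(y)/y^2$ cannot be nondecreasing on $[1,2]$, because this would force $\xi\ge3/2$. By Assumption 2, it is therefore nonincreasing on $[2,\infty)$. A supporting line at $\sqrt6$ then gives $G(y)\le G(\sqrt6)(y^2/6)^k$ with $0\le k\le1$.

Under the probability measure $6\,dy/y^2$ on $[2,3]$, the mean of $y^2$ is $6$. Jensen's inequality gives $z_2\le G(\sqrt6)\le G(2\xi)$.

*Step 3.* Step 1 shows that $D$ is nondecreasing on $[1,2]$. If $\xi\le\kappa$, Step 2 shows that it is nondecreasing everywhere, and we are done.

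Let $\xi>\kappa$ and $\nu\in[n,n+1]$ with $n\ge2$. Step 2 gives
$$D(\nu)\ge D(n)-(1-\kappa/\xi)\,m(n,n+1)\ge D(n)-0.31\,m(n,n\xi).$$
If $n\xi\ge n+1$, the second inequality holds because $1-\kappa/\xi<1-\ln2<0.31$. In the exceptional case, it holds because $1-\kappa/\xi<0.08$ and
$$m(2,2\xi)\ge(2\xi-2)\,m(2,3)\ge0.77\,m(2,3).$$

Next, $D(n)=\kappa\,m(\xi,n\xi)-m(1,n)$. Therefore
$$D(\nu)\ge(\kappa-1)\,m(2,n)+(\kappa-0.31)\,m(n,n\xi)-(2-\kappa)M .$$
Monotonicity of $G$ and $\xi>\kappa$ give
$$m(2,n)\ge G(2)\Big(\frac12-\frac1n\Big),\qquad m(n,n\xi)\ge\frac{0.278\,G(2)}n,\qquad M\le0.222\,G(2).$$
It follows that $D(\nu)\ge G(2)\,(0.193-0.089/n-0.137)>0$. ∎

*Proof of Theorem 2.* The proof of Theorem 1 shows that $\Pi_t=\sup_x\varphi(x)$. Rescaling time preserves $\Pi_c$ and Assumption 2, so it suffices to bound $\varphi(1)$. By (5), we may assume $z_1>0$.

Apply Lemma 2 to $g(y)=G(\xi y)/\xi$. The resulting function $\alpha(\beta(y))$ is nonnegative and nonincreasing, so it is a mixture of indicators of initial intervals. By (6) and Lemma 6,
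$$\varphi(1)\le\kappa\int\alpha(\beta)g\,d\lambda\le\kappa\int_\xi^\infty p\xi\;q\big(p\xi/G(y)\big)\frac{dy}{y^2}+\kappa\varepsilon\le\kappa(\Pi_c+\varepsilon).$$
Let $\varepsilon\to0$.

For tightness, let every type equal $1$ and fix $\ell\ge2$. Take $f(t)=0$ for $t<1$ and $f(t)=1+\ln\min\{t,\ell\}$ for $t\ge1$. Then $G(y)=\min\{y,\ell\}\mathbf 1\{y\ge1\}$, which satisfies Assumption 2. Here $\Pi_c=\sup_yG(y)/y=1$, while $J(1,z_1)=z_1=2\ln2$. ∎

In this example, a flat fee for unlimited updates earns $1+\ln\ell$ per unit time. So the factor of two between quantity-based and time-dependent pricing, proved in [1] for convex costs, has no analogue for bounded costs.

### B. Regular Distributions and Arbitrary AoI Costs

Call the type distribution *regular* if it has a positive density on an interval and revenue is a concave function of the sale probability. This includes unbounded distributions such as the exponential.

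**Theorem 3.** *Let $C\equiv0$, let $f$ be any bounded AoI cost, and let the types be regular with finite mean. Every deterministic scheme earns at most $(3+5\ln2)\,\Pi_c\,T$.*

*Proof.* Put
$$\theta_0=\max_\theta R(\theta),\qquad\rho^*=\sup_yG(y)/y,\qquad\bar R(\theta)=\sup_{s\ge\theta}R(s).$$
The function $\bar R$ is continuous and decreases to zero. We use three facts:
$$v(a)-v(b)\le\rho^*\ln\frac ba\ \ (a\le b),\qquad\theta_0\rho^*\le\Pi_c,\qquad\bar R\le2R\ \text{ on }[\theta_0,\infty).\tag{11}$$
The first follows from (1). The second holds because the constant price $\theta G(y)$ earns at least $R(\theta)G(y)/y$. For the third, if $q(\theta)\ge1/2$ then $R(\theta)\ge\theta_0/2$. Otherwise regularity gives $R(\theta)\ge(1-q(\theta))R(s)\ge R(s)/2$ for all $s\ge\theta$.

Break ties toward the schedule of highest value. This can only raise revenue, and it makes $V$ right-continuous. Lemma 3 with $\bar\theta=\infty$ gives
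$$\text{revenue}\le P(\theta_0)+\int_{\theta_0}^\infty[V(h)-V(\theta_0)]\,(-d\bar R(h)).\tag{12}$$
Any type can skip every second one of its own purchases. The argument for (10), with (11), therefore gives
$$P(\theta)\le2\theta\sum_kx_k[v(x_k)-v(2x_k)]\le\kappa\,\theta\rho^*T.\tag{13}$$

Let $d(t)$ be the distance from $t$ to the set consisting of $0$, $T$ and the purchases of type $\theta_0$. This type gains nothing by adding a purchase. So (2) gives $p(t)\ge\theta_0G(d(t))$ for every release $t$.

Within an interarrival interval of length $x$, the mean of $\ln(2x/d(t))$ is $1+2\ln2$. By (11),
$$V(\theta_0)\ge\int_0^Tv(d(t)/2)\,dt-(1+2\ln2)\rho^*T.\tag{14}$$

Put $\pi(t)=\theta_0G(d(t)/2)$. For $h>\theta_0$, define
$$y_h(t)=\inf\{y>0:hG(y)\ge\pi(t)\}\le d(t)/2,$$
and read $v(0)$ as $v(0+)$. Let $S_1,\dots,S_K$ be the schedule of type $h$, with $S_k=0$ for $k\le0$ and $S_k=T$ for $k>K$. Put $I_k=(S_{k-1},S_{k+1})$.

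We claim that $y_h(t)\le|I_k|$ for $t\in I_k$. Note that $d(t)\le d(S_k)+|I_k|$. If $d(S_k)\le|I_k|$, the claim follows from $y_h(t)\le d(t)/2$. Otherwise $S_k$ is a purchase and $d(t)/2\le d(S_k)$. Since type $h$ keeps this purchase, (2) gives
$$hG(|I_k|)\ge p(S_k)\ge\theta_0G(d(S_k))\ge\pi(t),$$
which proves the claim.

The intervals $I_k$ with even $k$ partition $[0,T]$, up to endpoints. Concavity of $W$ and (11) give
$$V(h)-(\ln2)\rho^*T\le\sum_kx_kv(2x_k)\le\sum_{k\text{ even}}W(|I_k|)\le\int_0^Tv(y_h(t))\,dt .$$
Subtracting (14) and using (1),
$$V(h)-V(\theta_0)\le\int_0^T\!\!\int_0^{d(t)/2}\mathbf 1\{hG(y)\ge\pi(t)\}\,\frac{G(y)}{y^2}\,dy\,dt+(1+3\ln2)\rho^*T .$$

Integrate against $-d\bar R(h)$, whose total mass is at most $\theta_0$. Wherever $G(y)>0$, we have $\pi(t)/G(y)\geq\theta_0$, so the indicator integrates to
$$\bar R(\pi(t)/G(y))\le2R(\pi(t)/G(y)).$$
The double integral thus contributes at most $2\Pi_cT$. With (11)–(13), the revenue is at most $(2\ln2+2+1+3\ln2)\,\Pi_cT$. ∎

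### C. Role of the Assumptions

**Proposition 1.** *With $C\equiv0$, a deterministic scheme can earn strictly more than $\Pi_e$ in the long run (a) under Assumption 2 alone, and (b) under Assumption 1 alone.*

*Proof.* (a) Let $f(t)=\min\{t,1\}$, so that $G(y)=\min\{y,1\}^2/2$ and $\rho^*=1/2$. Let the type be $400$ with probability $1/400$, and $1$ otherwise.

Sell at the integers for just under $1/2$, and at the half-integers for just under $100$. We have $DF(1,1)=1/2$ and $DF(\frac12,\frac12)=1/4$. So, apart from boundary effects, type $1$ buys at the integers and type $400$ buys everything. The revenue approaches $3/4$.

Now consider an edition scheme. Bound (13) holds for any distribution, so type $\theta$ pays at most $\theta\ln2$ per unit time. If $p>1/2$, only the high type buys, and the revenue is at most $\ln2$.

If $p\le1/2$, the high type's spacing $y=nx$ satisfies $p\le400z_n(x)\le400G(2y)\le800y^2$. It therefore pays $p/y\le20$ per unit time. Hence $\Pi_e\le\ln2+1/20<3/4$.

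(b) Let $f$ be the step function for which
$$G=0,\ 1,\ 2.1,\ 2.4\quad\text{on}\quad(0,0.9),\ [0.9,1.25),\ [1.25,3),\ [3,\infty).$$
At $x=1$ we have $z_1=1.66$, $z_2=2.1$, and $z_n=2.4$ for $n\ge3$. Let $h=2.1/1.66$ and $R(\theta)=\min\{\theta,1\}$ on $[0,h]$, with $\bar\theta=h$. Define
$$\Psi_n(x)=v(x)-v(nx)+\frac{hz_1(x)}{nx}.$$

If $p\le hz_1(x)$, then
$$J(x,p)=\sum_n\frac{\min\{p,z_n(x)\}}{xn(n+1)}\le\min\{\Psi_2(x),\Psi_3(x)\}.$$
A larger price with positive sales reduces to this case. Let $N$ be the first index with $p\le hz_N(x)$. Then $p\le hz_1(Nx)$, and $J(x,p)\le J(Nx,p)$ by Jensen's inequality for $z\mapsto\min\{p,z\}$.

By (1),
$$x^2\Psi_n'(x)=\frac{G(nx)}n-G(x)+\frac{2h}n\Big[\frac{G(2x)}2-G(x)\Big].$$
Thus $\Psi_2$ is nondecreasing on $(0,1.25)$ and strictly increasing near $1$, while $\Psi_3$ is decreasing on $[1,\infty)$. Since $\Psi_2(1)=\Psi_3(1)$, we get $\Pi_e\le\Psi_2(1)$.

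Now let the times between releases alternate between $x-\varepsilon$ and $x+\varepsilon$, with $x$ near $1$ and $\varepsilon>0$ small. Charge a price $p$ just below $hz_1(x)$. Because $F$ is affine near $1$, type $h$ buys every release except possibly the last, and $V(h)/T\to v(x)$. By Lemma 3, the revenue equals $V(h)-u(1)$.

We claim that type $1$ cannot beat the utility rate $U_2=v(2x)-p/(2x)$. To an interval spanning $n$ releases, assign the *excess*
$$W(\text{length})-p-nxU_2 .$$
The excess is always zero for $n=2$. At $x=1$, $p=2.1$ and $\varepsilon=0$, it is also zero for $n=3$. For all other $n$, it is then at most $-\delta n$, for some $\delta>0$.

Keep $x=1$ and $p=2.1$, and take $\varepsilon>0$. Intervals with odd $n$ now have lengths $n\pm\varepsilon$, and these signs alternate along any schedule. Since $f$ jumps by $0.1$ at $3$,
$$W(3\pm\varepsilon)=W(3)\pm\sigma\varepsilon-0.05\,\varepsilon,$$
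where $\sigma$ is the average of the two slopes of $W$ at $3$. Subtract $\pm\sigma\varepsilon$ from the excess of every odd interval. This changes the total by at most $\sigma\varepsilon$.

For a fixed small $\varepsilon$, every adjusted excess with $n\ne2$ is then at most $-\delta'n$, for some $\delta'>0$. Since $W$ is Lipschitz, these excesses stay negative under small changes of $x$ and $p$. Hence $u(1)\le TU_2+o(T)$, as claimed.

For $x$ slightly above $1$, the long-run revenue therefore approaches $\Psi_2(x)>\Psi_2(1)\ge\Pi_e$ as $p\uparrow hz_1(x)$. ∎

## VII. Numerical Example

Let $f(t)=1-e^{-t}$, the normalized estimation error of an Ornstein–Uhlenbeck process, and let $C\equiv0$. Then
$$z_n(x)=1-(n+1)e^{-nx}+ne^{-(n+1)x}.$$

For types uniform on $[0,1]$, Theorem 1 reduces the source's problem to one variable:
$$\Pi_t=\max_{x>0}\frac1{4xZ(x)},\qquad p^*=\frac1{2Z(x^*)},\qquad Z(x)=\sum_{n\ge1}\frac1{n(n+1)z_n(x)} .$$
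Numerically, $x^*\approx0.9$, $p^*\approx0.25$ and $\Pi_t\approx0.136$. About $30\%$ of destinations buy every edition, about $31\%$ buy every second edition, and about $25\%$ never buy.

For identical destinations of type $1$, Corollary 1 gives $\Pi_t=\max_x(1-e^{-x})^2/x\approx0.407$. The best constant price earns about $0.298$. The ratio, about $1.36$, is close to the bound in Theorem 2.

## VIII. Conclusions

For bounded AoI costs, under decreasing marginal revenue and increasing demand elasticity, periodic editions at one price maximize the long-run profit of anonymous time-dependent pricing. With free generation, their largest advantage over a constant price is exactly $2\ln2$.

The model has a scalar private sensitivity, no discounting and no cost per delivery. Relaxing these restrictions remains open. So does finding the exact optimum for regular distributions that violate Assumption 1.
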